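\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vf}{v_{\rightarrow}}
\newcommand{\vb}{v_{\leftarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[The exponent of the curse of dimensionality]{An Adaptive Multi-Level Method for Free-Endpoint Optimal Control with $C^{1,1}$ Data, and the Exponent of the Curse of Dimensionality}
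\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite horizon deterministic optimal control problems in $\R^d$ with free endpoints and no state constraints. The data are bounded, Lipschitz in time and $C^{1,1}$ in the state, and a box in which to look for the initial state is known. We assume no concavity, no controllability and no differentiability of the value functions. We show that the optimal value can be computed to precision $\varepsilon$ with $C^d\varepsilon^{-12}\Nc(\varepsilon)$ arithmetic operations, pointwise evaluations of the data and pointwise maximizations of the Hamiltonian. Here $\Nc(\varepsilon)$ is the number of balls of radius $\sqrt\eta$ needed to cover the positions of the $\eta$-optimal trajectories at a given time, for $\eta\geq\varepsilon$, and $C$ is polynomial in $d$ for fixed bounds on the data. If these positions form sets of diameter $O(\eta^\beta)$, with $0\leq\beta\leq1/2$, the exponent of $1/\varepsilon$ is at most $(1/2-\beta)d+12$. In particular, it does not depend on $d$ when $\beta=1/2$. The coefficient $1/2-\beta$ is optimal for deterministic algorithms using pointwise evaluations. Under the Strong Exponential Time Hypothesis, it cannot be lowered even for explicitly given smooth problems with linear dynamics and one control.
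\end{abstract}

\maketitle

\section{Introduction}
We consider the cost of finding the global optimum of a finite horizon deterministic optimal control problem in dimension $d$. Dynamic programming reduces this task to a Hamilton-Jacobi-Bellman (HJB) equation, which can be discretized by monotone finite differences~\cite{CL84} or by semi-Lagrangian schemes~\cite{FF14}. For nonsmooth value functions, the standard error estimates of these schemes are of order at most one, and call for $\varepsilon^{-d}$ grid points or more to reach a precision $\varepsilon$.

Max-plus methods~\cite{FM00,McE07,AGL08} represent the value function as a supremum of basis functions. A uniform approximation by quadratic forms with a common Hessian needs in general of the order of $\varepsilon^{-d/2}$ of them~\cite{GMQ11}. Several methods therefore concentrate the work on selected trajectories, see for instance~\cite{AFS19,AGLQ26}. Akian, Gaubert and Liu use the sum of a forward and a backward value function to locate a tube around the optimal trajectories, and refine the grid in this tube only. For minimum time problems, they obtain the exponent $(d+1)/2$ in typical smooth cases~\cite{AGL24}. For finite horizon problems, they state in~\cite{AGL23} a bound $O(C^d/\varepsilon)$, in which the dimension has left the exponent of $\varepsilon$. That bound requires both value functions to be strongly concave and of class $C^{1,1}$. It also counts the solution of a control problem on a fixed short horizon as a single operation.

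This oracle bypasses a real obstacle. A time marching method with mesh $h$ may lose $h^2$ at every projection on the grid. With a time step $\delta$, one is led to take $h^2\leq\varepsilon\delta$, and then even a tube of radius $\sqrt\varepsilon$ contains $\delta^{-d/2}$ points at each time. If $\delta$ has to be a power of $\varepsilon$, the dimension comes back into the exponent.

Here we show that the size of the tube is the only way in which the dimension enters the exponent. We treat all problems with free endpoints, no state constraints and bounded data which are Lipschitz in time and $C^{1,1}$ in the state, given a box in which to look for the initial state (Assumption~\ref{as}). The value functions may have kinks, the optimal controls may be bang-bang, singular or chattering, and no control problem is delegated to an oracle. Let $\Nc(\varepsilon)$ bound the number of balls of radius $\sqrt\eta$ needed to cover a time section of the tube of $\eta$-optimal trajectories, for $\eta\geq\varepsilon$. Theorem~\ref{th_main} computes the optimal value to precision $\varepsilon$ with
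\[
C^d\,\varepsilon^{-12}\,\Nc(\varepsilon)
\]
arithmetic operations, pointwise evaluations of the data and pointwise maximizations of the Hamiltonian. A randomized step then returns a solution which is $\varepsilon$-optimal in expectation. The exponent $12$ drops to $6$ for control-affine problems on a fixed polytope. The total exponent is thus $d/2+O(1)$ in all cases, and it is $(1/2-\beta)d+O(1)$ if the sections have diameter $O(\eta^\beta)$. The case $\beta=1/2$ contains that of strongly concave value functions. Theorem~\ref{th_lower} shows that the coefficient $1/2-\beta$ cannot be improved. This holds unconditionally for deterministic algorithms which evaluate the data pointwise, and under the Strong Exponential Time Hypothesis (SETH) for explicitly given smooth data.

The method does not march in time. It imposes a high order finite difference scheme as a system of convex inequalities on the whole tube at once. We prove that this system is accurate to second order, whatever the number of time steps. The reason is that the opposite of the \emph{forward} value function is a semiconcave supersolution of the \emph{backward} equation. It remains a supersolution up to $O(h^2)$ after convolution with a Gaussian whose width is of order $h$ and grows with time.

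The two-sided localization and the hierarchy of grids come from~\cite{AGL23,AGL24}. Optimizing over solutions of the HJB inequality is classical~\cite{Vin93,GO04,LHPT08}, and convergence rates of polynomial relaxations are given in~\cite{KHJ17,STL24}. Deriving error bounds from mollified solutions of this inequality is Krylov's technique~\cite{Kry00}. The gain of regularity obtained from the two directions of time is familiar in weak KAM theory~\cite{Ber07}. In static optimization, covering numbers of near-optimal sets are known to govern the number of function evaluations, see~\cite{BCG21}.

\section{Optimal control problem, HJB equation, near-optimal trajectories}\label{sec_pb}
After a change of time scale, the horizon is $[0,1]$. A \emph{process} is a pair $(x(\cdot),u(\cdot))$, where $u:[0,1]\to U$ is measurable and $x:[0,1]\to\R^d$ solves $\dot x(t)=f(t,x(t),u(t))$. We look for
\begin{equation}\label{problem}
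v^*=\sup J(x,u),\qquad J(x,u)=\phi_0(x(0))+\int_0^1\ell(t,x(t),u(t))\,dt+\phi_1(x(1)),
\end{equation}
the supremum being taken over all processes. Unless indicated otherwise, norms are Euclidean norms and the associated operator norms.

\begin{assumption}\label{as}
The set $U$ is a compact metric space, the data $f,\ell,\phi_0,\phi_1$ are continuous, and a constant $K\geq1$ with the following properties is known.
\begin{itemize}
\item[(i)] Each of the data is bounded by $K$, is $K$-Lipschitz in $t$ and in $x\in\R^d$, and has a derivative in $x$ which is $K$-Lipschitz in $x$.
\item[(ii)] The supremum in~\eqref{problem} is unchanged if one requires $x(0)\in X_0:=[-K,K]^d$.
\end{itemize}
\end{assumption}

This assumption holds throughout. The Hamiltonian is
\[
H(t,x,p)=\max_{u\in U}\{p\cdot f(t,x,u)+\ell(t,x,u)\}.
\]
An \emph{operation} is an arithmetic operation or a comparison of real numbers, an evaluation of one of the data at a point, or the computation of a maximizer in $H(t,x,p)$ at a point.

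The letter $C$ denotes a constant of the form $c(K)d^{c'}$, with $c'$ absolute, which may change from line to line. In Sections~\ref{sec_pb}--\ref{sec_cx}, the notation $O(\cdot)$ hides such a constant. Numbered constants $C_0,C_1,\dots$ have the same form and are fixed. A function $g$ is $c$-semiconvex if $g+\frac c2|\cdot|^2$ is convex.

The forward and backward value functions are
\[
\vf(x,t)=\sup\Big\{\phi_0(x(0))+\int_0^t\ell\,ds\Big\},\qquad
\vb(x,t)=\sup\Big\{\int_t^1\ell\,ds+\phi_1(x(1))\Big\},
\]
both suprema being over the processes with $x(t)=x$. They solve, in the viscosity sense, $\partial_t\vf=H(t,x,-\nabla\vf)$ and $-\partial_t\vb=H(t,x,\nabla\vb)$. The sum $\F^t(x)=\vf(x,t)+\vb(x,t)$ is the supremum of $J$ over the processes through $x$ at time $t$, so that $\F^t\leq v^*$. Following~\cite{AGL23}, we consider the sets
\[
\Od^t_\eta=\{x\in X\mid \F^t(x)>v^*-\eta\},\qquad\text{where } X=[-5K,5K]^d .
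\]

\begin{definition}
Let $0<\varepsilon\leq1$. We denote by $\Nc(\varepsilon)$ the least integer such that each set $\Od^t_\eta$, with $t\in[0,1]$ and $\eta\in[\varepsilon,1]$, can be covered by $\Nc(\varepsilon)$ balls of radius $\sqrt\eta$. Given $\beta\in[0,1/2]$ and $K'\geq1$, the problem is \emph{$(\beta,K')$-localized at precision $\varepsilon$} if $\diam\Od^t_\eta\leq K'\eta^\beta$ for all these $t$ and $\eta$.
\end{definition}

A comparison of volumes gives
\begin{equation}\label{Nbounds}
\Nc(\varepsilon)\leq C^d\varepsilon^{-d/2}\ \text{ always},\qquad
\Nc(\varepsilon)\leq(3K')^d\varepsilon^{-(1/2-\beta)d}\ \text{ in the localized case}.
\end{equation}
If every $\F^t$ is $\mu$-strongly concave on $X$, evaluating $\F^t$ at the midpoint of two points of $\Od^t_\eta$ shows that $\diam\Od^t_\eta\leq\sqrt{8\eta/\mu}$, so one can take $\beta=1/2$.

We need only the following standard regularity property, see also~\cite[Ch.~7]{CS04}.

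\begin{lemma}\label{lem_reg}
Let $s\in[0,1]$, and let $g:\R^d\to\R$ be $C$-Lipschitz and $C$-semiconvex. For a control $u(\cdot)$ and $t\in[s,1]$, set
\[
G^u(x,t)=g(\xi_x(s))+\int_s^t\ell(r,\xi_x(r),u(r))\,dr,
\]
where $\xi_x$ is the trajectory of $u$ with $\xi_x(t)=x$. Then $G^u$ and $V=\sup_uG^u$ are $C$-Lipschitz in $(x,t)$ and $C$-semiconvex in $x$. At every point of differentiability of $V$ with $s<t<1$,
\begin{equation}\label{dpineq}
\partial_tV+\nabla V\cdot f(t,x,u)\geq\ell(t,x,u)\qquad\forall u\in U .
\end{equation}
\end{lemma}
\begin{proof}
By Gronwall's lemma, $x\mapsto\xi_x(r)$ is $\ee^K$-Lipschitz and $\xi_{x+y}(r)+\xi_{x-y}(r)-2\xi_x(r)=O(|y|^2)$. Composing a Lipschitz and semiconvex function with such a map preserves both properties, which gives the claims in $x$ for $G^u$. Changing $t$ by $r$ amounts to moving $x$ by at most $K|r|$ and adding a term of size at most $K|r|$. All these bounds pass to the supremum. Finally, by appending a constant control $u$, we get $V(x(t+r),t+r)\geq V(x,t)+\int_t^{t+r}\ell$ along its trajectory from $(x,t)$. Differentiating at $r=0$ gives~\eqref{dpineq}.
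\end{proof}

\section{Approximation by Discrete Hamilton-Jacobi Inequalities}\label{sec_scheme}
Let $h\leq1/2$ be a power of two. We aim at an error of order $h^2$, and set
\begin{equation}\label{params}
q=4d,\qquad a=\frac{h}{\lceil C_0h^{-3/q}\rceil},\qquad \delta=\frac1N=\frac{h^4}{C_0^d},\qquad t_j=j\delta ,
\end{equation}
where $C_0\geq\max(q,K)$ is an integer. The \emph{nodes} are the points of $a\Z^d$. We have $qa\leq h$, and a half-open cube of side $h$ contains only $(h/a)^d\leq C^dh^{-3/4}$ nodes. The consistency errors below are bounded by finitely many quantities $C^d\big(a^qh^{-q-1}+\delta h^{-2}\big)$, in which $C$ does not depend on $C_0$. The bracket is at most $2C_0^{-d}h^2$, so we can fix $C_0$ such that, for each of them,
\begin{equation}\label{consist}
C^d\big(a^qh^{-q-1}+\delta h^{-2}\big)\leq h^2 .
\end{equation}

Differentiating the Lagrange interpolant at $q+1$ consecutive nodes gives the operator $D=(D_1,\dots,D_d)$, with
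\[
D_ig(y)=\frac1a\sum_{r=0}^q\lambda_r\,g(y+rae_i),\qquad
\lambda_r=\frac{(-1)^{r-1}}r\binom qr\ \ (r\geq1),\quad \lambda_0=-\sum_{r\geq1}\lambda_r .
\]
We have $\sum_r|\lambda_r|\leq2^{q+1}$ and, by the interpolation error formula,
\begin{equation}\label{fd}
|D_ig(y)-\partial_ig(y)|\leq a^q\sup_{|y'-y|\leq h}|\partial_i^{q+1}g(y')| .
\end{equation}
The adjoint $D_i^*g(y)=a^{-1}\sum_r\lambda_rg(y-rae_i)$ approximates $-\partial_ig(y)$ with the same bound. We also enlarge the set of velocities slightly. With $\kappa=3K\ee^{2K}$, let
\begin{equation}\label{Hh}
H_h(t,y,p)=H(t,y,p)+\kappa h^2\|p\|_1=\max_{u\in U,\ \varsigma\in\{\pm1\}^d}\{p\cdot(f(t,y,u)+\kappa h^2\varsigma)+\ell(t,y,u)\}.
\end{equation}

Let $Y_0,\dots,Y_N$ be finite nonempty sets of nodes, and let $\tau=t_{j_0}$ with $j_0<N$. The unknowns are functions $w_0,\dots,w_N:a\Z^d\to[-B,B]$, where $B=10K$, and a function $z:Y_{j_0}\to[0,1]$. The latter is a bonus collected at time $\tau$, which will serve to locate the tube. We define $R(w,z)$ as the largest of the following \emph{residuals}:
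\begin{equation}\label{res}
\left\{
\begin{aligned}
&\phi_0(y)+w_0(y), && y\in Y_0,\\
&\frac{w_{j+1}(y)-w_j(y)+\mathbf 1_{j=j_0}z(y)}{\delta}+H_h\big(t_j,y,Dw_{j+1}(y)\big), && y\in Y_j,\ j<N,\\
&\phi_1(y)-w_N(y), && y\in Y_N .
\end{aligned}
\right.
\end{equation}
The function $R$ is convex and involves finitely many values of $w$. No boundary condition is imposed. We say that a process is \emph{covered} if, for every $j$, the set $Y_j$ contains all the nodes within distance $\ee^Kh$ of $x(t_j)$.

The next two propositions hold with a common constant $C_1\geq1$, and we write $E_h=C_1h^2$. The first one is a verification theorem. It replaces the comparison principle, which is not available since the scheme is not monotone.

\begin{proposition}\label{pro_verif}
For all $(w,z)$ and every covered process $(x,u)$,
\[
J(x,u)+\min\{z(y)\mid y\in Y_{j_0},\ |y-x(\tau)|\leq\ee^Kh\}\ \leq\ 3R(w,z)+E_h .
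\]
\end{proposition}
\begin{proof}
We test the residuals against a density transported by the linearized dynamics. Let $\rho$ be the probability density proportional to $\prod_{i=1}^d(1-d\,y_i^2)_+^{q+3}$. It is even, of class $C^{q+2}$, and supported in the unit ball. By Markov's inequality for polynomials, its partial derivatives of order at most $q+2$ are bounded by $C^d$. Let $A(t)=D_xf(t,x(t),u(t))$, let $\dot M_t=A(t)M_t$ with $M_0=I$, and set
\[
\rho_t(y)=\frac{1}{h^d\det M_t}\,\rho\Big(\frac{M_t^{-1}(y-x(t))}h\Big),\qquad
\bar f_t(y)=\dot x(t)+A(t)(y-x(t)).
\]
Since $\|M_t^{\pm1}\|\leq\ee^K$, the density $\rho_t$ is supported within distance $\ee^Kh$ of its mean $x(t)$, and its partial derivatives of order $n\leq q+2$ are bounded by $C^dh^{-d-n}$. Moreover, $\partial_t\rho_t=-\dv(\bar f_t\rho_t)$ for almost every $t$. Write $\rho^j=\rho_{t_j}$ and $\langle g,g'\rangle=a^d\sum_{y\in a\Z^d}g(y)g'(y)$.

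Let $g$ be $\rho^j$ or a coordinate of $(y-x(t_j))\rho^j(y)$. The Poisson summation formula and $q$ integrations by parts give
\[
\Big|\langle1,g\rangle-\int g\Big|\leq\sum_{n\in\Z^d\setminus\{0\}}\Big(\frac a{2\pi\|n\|_\infty}\Big)^q\max_i\|\partial_i^qg\|_{L^1}\leq C^d(a/h)^q\leq h^2 .
\]
By a first order Taylor expansion at $x(t_j)$, it follows that
\begin{equation}\label{quad}
|\langle1,\rho^j\rangle-1|\leq h^2,\qquad
\langle\psi,\rho^j\rangle=\psi(x(t_j))+O(h^2)\quad\text{for }\psi=\phi_0,\ \phi_1,\ \ell(t_j,\cdot,u(t)).
\end{equation}

Let $t\in[t_j,t_{j+1}]$. The transport equation shows that $|\dv(\bar f_t(\rho_t-\rho^j))|\leq C^d\delta h^{-d-2}$. Together with~\eqref{fd}, this gives
\[
\Big|\partial_t\rho_t-\sum_iD_i^*(\bar f_{t,i}\,\rho^j)\Big|\leq C^dh^{-d}\big(a^qh^{-q-1}+\delta h^{-2}\big).
\]
The left-hand side vanishes outside a ball of radius $Ch$, which contains at most $C^d(h/a)^d$ nodes. Using $|w_{j+1}|\leq B$ and~\eqref{consist}, and summing by parts, we obtain
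\begin{equation}\label{sbp}
\langle w_{j+1},\rho^{j+1}\rangle-\langle w_j,\rho^j\rangle
=\int_{t_j}^{t_{j+1}}\Big\langle\frac{w_{j+1}-w_j}\delta+\bar f_t\cdot Dw_{j+1},\ \rho^j\Big\rangle dt+O(\delta h^2).
\end{equation}
A node $y$ in the support of $\rho^j$ belongs to $Y_j$ and satisfies $|y-x(t)|\leq2\ee^Kh$. Hence $|\bar f_t(y)-f(t_j,y,u(t))|\leq2K\ee^{2K}h^2+K\delta\leq\kappa h^2$, so that
\[
\bar f_t(y)\cdot p+\ell(t_j,y,u(t))\leq H_h(t_j,y,p)\qquad\forall p\in\R^d .
\]
With $R=R(w,z)$, we deduce from~\eqref{quad} and~\eqref{sbp} that
\[
\langle w_{j+1},\rho^{j+1}\rangle-\langle w_j,\rho^j\rangle+\int_{t_j}^{t_{j+1}}\ell(t,x(t),u(t))\,dt+\mathbf 1_{j=j_0}\langle z,\rho^j\rangle\leq\delta\big(R+|R|h^2+Ch^2\big).
\]
In the same way, $\phi_0(x(0))+\langle w_0,\rho^0\rangle$ and $\phi_1(x(1))-\langle w_N,\rho^N\rangle$ are at most $R+|R|h^2+Ch^2$. Adding all these inequalities yields
\[
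J(x,u)+\langle z,\rho^{j_0}\rangle\leq3R+3|R|h^2+Ch^2 .
\]
Recall that $|J|\leq3K$ and $0\leq z\leq1$. If $R\geq K+1$, the proposition is trivial. If $R<0$, the last inequality implies $|R|\leq C$. So we may assume $|R|\leq C$. It remains to note that, by~\eqref{quad}, $\langle z,\rho^{j_0}\rangle+h^2$ is at least the minimum in the statement.
\end{proof}

The second proposition shows that this upper bound is tight to second order, even in the presence of a bonus which does not change the optimal value. Let $Z$ be a standard Gaussian vector in $\R^d$. For $\sigma\geq h$ and $|\alpha|\leq q+1$, differentiating the Gaussian density and applying the Cauchy-Schwarz inequality gives
\begin{equation}\label{hermite}
\big|\partial_y^\alpha\,\E g(y+\sigma Z)\big|\leq\frac{\sqrt{\alpha!}}{\sigma^{|\alpha|}}\big(\E g(y+\sigma Z)^2\big)^{1/2}\leq\frac{C^d}{h^{|\alpha|}}\big(\E g(y+\sigma Z)^2\big)^{1/2}
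\end{equation}
for every measurable function $g$ of polynomial growth.

\begin{proposition}\label{pro_exist}
Let $b:\R^d\to[0,1]$ be $2$-Lipschitz and $2$-semiconvex, with $b\leq v^*-\F^\tau$. There exists $w$, bounded by $B/2$, such that
\[
3R(w,z)\leq v^*+E_h\qquad\text{whenever }\ 0\leq z\leq(b-E_h)_+\ \text{ on }Y_{j_0}.
\]
\end{proposition}
\begin{proof}
For $t\leq\tau$, let $V=\vf$. For $t>\tau$, let $V$ be the function of Lemma~\ref{lem_reg} with $s=\tau$ and $g=\vf(\cdot,\tau)+b$. The lemma applies on both time intervals, $V$ jumps by $b$ at time $\tau$, and $|V|\leq3K$. Moreover,
\begin{equation}\label{Vends}
V(\cdot,0)=\phi_0,\qquad V(\cdot,1)+\phi_1\leq\sup_{\R^d}(\F^\tau+b)\leq v^* .
\end{equation}
We smooth $V$ with a growing width:
\[
\tilde V(x,t)=\E\,V(x+\sigma(t)Z,t),\qquad \sigma(t)=h\,\ee^{Kt}.
\]
Then $|\nabla\tilde V|\leq C$ and $\nabla^2\tilde V\geq-CI$. Write $\hat x=x+\sigma Z$. For almost every $t$ and all $x$, we have
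\[
\partial_t\tilde V(x,t)=\E\,\partial_tV(\hat x,t)+K\sigma^2\Delta\tilde V(x,t).
\]
Fix $u\in U$ and let $A=D_xf(t,x,u)$. We have $f(t,\hat x,u)=f(t,x,u)+\sigma AZ+O(h^2|Z|^2)$, and Gaussian integration by parts gives $\E[\partial_iV(\hat x,t)Z_k]=\sigma\,\partial_{ik}\tilde V(x,t)$. Therefore,
\[
\E\big[\nabla V(\hat x,t)\cdot f(t,\hat x,u)\big]=\nabla\tilde V(x,t)\cdot f(t,x,u)+\sigma^2\tr\big(A\nabla^2\tilde V(x,t)\big)+O(h^2).
\]
We also have $\E\,\ell(t,\hat x,u)=\ell(t,x,u)+O(h^2)$. Taking the expectation of~\eqref{dpineq} at $\hat x$, we get
\[
\partial_t\tilde V+\nabla\tilde V\cdot f(t,x,u)-\ell(t,x,u)\ \geq\ \sigma^2\tr\big((KI-A)\nabla^2\tilde V\big)-Ch^2 .
\]
The symmetric part of $KI-A$ is positive semidefinite, with trace at most $2Kd$. Since $\nabla^2\tilde V\geq-CI$, the right-hand side is at least $-Ch^2$. We have shown that
\begin{equation}\label{smoothsuper}
-\partial_t\tilde V+H(t,x,-\nabla\tilde V)\leq Ch^2\qquad\text{for almost every $t$ and all $x$}.
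\end{equation}

Now set $w_j=-\tilde V(\cdot,t_j)+(1+t_j)v^*/3$, so that $|w_j|\leq5K=B/2$. Smoothing changes $\phi_0$ and $\phi_1$ by $O(h^2)$. So, by~\eqref{Vends}, the first and last residuals in~\eqref{res} are at most $v^*/3+Ch^2$.

The formula $\nabla\tilde V=\sigma^{-1}\E[(V(\hat x,t)-V(x,t))Z]$ shows that $\nabla\tilde V$ is $(C/h)$-Lipschitz in $t$ on $(t_j,t_{j+1}]$. With~\eqref{consist}, \eqref{fd} and~\eqref{hermite}, this gives $Dw_{j+1}(y)=-\nabla\tilde V(y,t)+O(h^2)$ on that interval, and hence
\[
H_h(t_j,y,Dw_{j+1}(y))=H(t,y,-\nabla\tilde V(y,t))+O(h^2).
\]
Averaging~\eqref{smoothsuper} over $(t_j,t_{j+1}]$ bounds the residual of index $j\neq j_0$ by $v^*/3+Ch^2$. For $j=j_0$, there is the additional term $\delta^{-1}(z(y)-\E\,b(y+\sigma(\tau)Z))$. Since $b$ is nonnegative and semiconvex, this expectation is at least $(b(y)-Ch^2)_+$. The additional term is therefore nonpositive when $C_1$ is large enough.
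\end{proof}

\section{Adaptive Multi-Level Approximation Method}\label{sec_algo}
A \emph{cube of level $h$} is a set $h(n+[0,1)^d)$, with $n\in\Z^d$, which meets $[-2K-1,2K+1]^d$. The coarsest level $h_0$ is the largest power of two such that $26E_{h_0}\leq1$ and $\ee^Kh_0\leq1$. For $h\leq h_0$, every point within distance $1$ of a cube of level $h$ belongs to $X$.

At level $h$, we maintain a family $\Ad^\tau_h$ of \emph{active} cubes for each $\tau\in\{0,h,\dots,1-h\}$. These times are multiples of $\delta$. The set $Y_j$ consists of the nodes in the cubes of $\Ad_h^\tau$, where $\tau\leq t_j<\tau+h$, and $\tau=1-h$ if $j=N$. One level has three steps.

\textit{Step 1. Approximation of the value.} Compute $\bar w$ which minimizes $3R(\cdot,0)$ up to $h^2$, and set $\hat v_h=3R(\bar w,0)$.

\textit{Step 2. Selection of cubes.} We try to give a bonus to as many cubes as possible without raising the value. Let $\gamma=25E_h$, $C_2=12\ee^K+4$ and $\vartheta=C_2^{-d}/2$. For each $\tau$ separately, let $z$ take a constant value $z_Q\in[0,\gamma]$ on each cube $Q\in\Ad_h^\tau$, and minimize up to $\vartheta h^2$ the convex function
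\begin{equation}\label{Psi}
\Psi(w,z)=4\big(3R(w,z)-\hat v_h-2E_h\big)_++\frac1{|\Ad^\tau_h|}\sum_{Q\in\Ad_h^\tau}(\gamma-z_Q).
\end{equation}
The cube $Q$ is \emph{kept} at time $\tau$ if the computed bonus satisfies $z_Q\leq\gamma/2$.

\textit{Step 3. Refinement.} The families $\Ad^{\tau}_{h/2}$ and $\Ad^{\tau+h/2}_{h/2}$ both consist of the cubes of level $h/2$ within distance $3\ee^Kh$ of a cube kept at time $\tau$. Each kept cube contributes at most $C_2^d$ of them.

This gives Algorithm~\ref{algo}, in which the constant $C_3\geq2C_1$ is that of Proposition~\ref{pro_round} below.

\begin{algorithm}[htbp]
\caption{Adaptive Multi-Level Method}\label{algo}
\begin{algorithmic}[1]
\State Set $h=h_0$, and make all the cubes of level $h_0$ active at every time $\tau$.
\State Compute $\hat v_h$ by Step 1.
\While{$C_3h^2>\varepsilon$}
\State Apply Steps 2 and 3 for $\tau=0,h,\dots,1-h$.
\State Replace $h$ by $h/2$, and compute $\hat v_h$ by Step 1.
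\EndWhile
\State \Return $\hat v_h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_conv}
At every level $h$ of Algorithm~\ref{algo}, the following properties hold.
\begin{itemize}
\item[(i)] Every process with $x(0)\in X_0$ and $J(x,u)\geq v^*-h^2$ is covered.
\item[(ii)] $v^*-E_h\leq\hat v_h\leq v^*+2E_h$.
\end{itemize}
\end{theorem}
\begin{proof}
A trajectory starting in $X_0$ stays in $[-2K,2K]^d$, so (i) holds at level $h_0$. Suppose that (i) holds at level $h$. By Assumption~\ref{as}(ii), there are covered processes with $J$ arbitrarily close to $v^*$, so Proposition~\ref{pro_verif} gives the first inequality in (ii). Proposition~\ref{pro_exist} with $b=0$ provides $w$ with $3R(w,0)\leq v^*+E_h$, which gives the second one.

This $w$ satisfies $3R(w,0)\leq\hat v_h+2E_h$, so $\min\Psi\leq\gamma$. The pair computed in Step~2 thus satisfies $\Psi\leq\gamma+E_h=26E_h$, and so
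\[
3R\leq\hat v_h+2E_h+\tfrac{13}2E_h\leq v^*+\tfrac{21}2E_h .
\]
Take a process as in (i). By Proposition~\ref{pro_verif}, some node $y\in Y_{j_0}$ within distance $\ee^Kh$ of $x(\tau)$ has $z(y)\leq\frac{25}2E_h=\gamma/2$. Its cube is kept. For $t\in[\tau,\tau+h]$, the ball of center $x(t)$ and radius $\ee^Kh/2$ lies in $[-2K-1,2K+1]^d$, and within distance $\ee^Kh+Kh+\ee^Kh/2\leq3\ee^Kh$ of $y$. Hence the process is covered at level $h/2$, which implies (i) at that level.
\end{proof}

\section{Recovery of a Control and Computational Complexity}\label{sec_cx}
We first bound the number $n_h=\max_\tau|\Ad^\tau_h|$ of active cubes.

\begin{proposition}\label{pro_space}
At every level of Algorithm~\ref{algo}, we have $n_h\leq C^d\Nc(\varepsilon)$.
\end{proposition}
\begin{proof}
Consider Step 2 at level $h$ and time $\tau$. Then $\varepsilon<C_3h^2$. Let $\eta=\gamma+E_h\leq1$. Call an active cube \emph{far} if its distance to $\Od^\tau_\eta$ is at least $\sqrt\eta$. The set $\Od^\tau_\eta\subset\Od^\tau_{\max(\eta,\varepsilon)}$ is covered by $\Nc(\varepsilon)$ balls of radius $Ch$. So the number $n'$ of active cubes which are not far is at most $C^d\Nc(\varepsilon)$. Let $\Omega$ be the union of the far cubes, and let
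\[
b(x)=\max\Big(0,\ \sup_{y\in\Omega}\,(\eta-|x-y|^2)\Big).
\]
This function is $2$-Lipschitz and $2$-semiconvex, takes its values in $[0,\eta]$, and equals $\eta$ on $\Omega$. It vanishes on $\Od^\tau_\eta$ and outside $X$, so $b\leq v^*-\F^\tau$. We apply Proposition~\ref{pro_exist} with $z_Q=\gamma$ on the far cubes and $z_Q=0$ on the others. By Theorem~\ref{th_conv}(ii), the first term of~\eqref{Psi} vanishes for the resulting pair, and hence $\min\Psi\leq\gamma n'/|\Ad_h^\tau|$.

Each kept cube contributes at least $\gamma/(2|\Ad_h^\tau|)$ to the computed value of $\Psi$. Since $\gamma\geq2h^2$, at most $2n'+\vartheta|\Ad_h^\tau|$ cubes are kept. By the choice of $\vartheta$, we get $n_{h/2}\leq C^d\Nc(\varepsilon)+n_h/2$. As $n_{h_0}\leq C^d$, the result follows.
\end{proof}

The convex problems of Steps 1 and 2 must be solved in time almost linear in their size, since a higher power of the size would multiply $d$ in the exponent. We combine multiplicative weights~\cite{AHK12} with a subgradient step scaled by these weights. The scaling is borrowed from Sherman's regularizer for box-simplex games~\cite{She17}.

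\begin{lemma}\label{lem_solver}
Let $\psi_1,\dots,\psi_m:[-1,1]^n\to[-L,L]$. Assume that $\psi_k$ is a maximum of affine functions, called its pieces, which involve only a set $S_k$ of at most $s$ coordinates and have partial derivatives bounded by $L$. Assume that the sets $S_k$ cover all the coordinates. Let $\|c\|_1\leq L$ and $0<\epsilon\leq L$. One can compute a point $\bar w$ of the box and a convex combination $\Lambda$ of pieces such that
\begin{equation}\label{gap}
c\cdot\bar w+\max_k\psi_k(\bar w)\leq c\cdot w+\Lambda(w)+\epsilon\qquad\forall w\in[-1,1]^n ,
\end{equation}
in $O((sL/\epsilon)^3\log(3m))$ iterations. An iteration finds one maximizing piece of each $\psi_k$ at one point, and performs $O(sm)$ other operations.
\end{lemma}
\begin{proof}
By scaling, we may take $L=1$. Let $\theta=\epsilon/(20s)$ and $P=\lceil\theta^{-3}\log(3m)\rceil$. Start from $w^1=0$ and the uniform probability vector $\mu^1\in\R^m$. At iteration $r$, let $\Lambda^r_k$ be a piece of $\psi_k$ which is maximal at $w^r$. Set
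\[
\Lambda^r=\sum_k\mu_k^r\Lambda_k^r,\qquad g^r=c+\nabla\Lambda^r,\qquad \pi_i^r=|c_i|+\sum_{k:\,i\in S_k}\mu^r_k .
\]
Let $w_i^{r+1}$ be the projection of $w_i^r-\theta g_i^r/\pi_i^r$ on $[-1,1]$. Let $\mu^{r+1}$ be the probability vector proportional to $\big(\mu_k^r(1+\theta^2\psi_k(w^r))\big)_k$.

We have $\log\mu_k^{P+1}\leq0$, and $t-t^2\leq\log(1+t)\leq t$ for $|t|\leq1/2$. Hence, for every $k$,
\begin{equation}\label{reg1}
\sum_{r=1}^P\psi_k(w^r)\leq\sum_{r=1}^P\Lambda^r(w^r)+\theta^2P+\theta^{-2}\log m .
\end{equation}
Next, $|g_i^r|\leq\pi_i^r$. So, for every $w$ in the box,
\[
g_i^r(w_i^r-w_i)\leq\frac{\pi_i^r}{2\theta}\big((w_i^r-w_i)^2-(w_i^{r+1}-w_i)^2\big)+\frac\theta2\pi_i^r .
\]
We also have $\pi_i^{r+1}\leq(1+3\theta^2)\pi_i^r$, $\sum_i\pi_i^r\leq2s$ and $(w^r_i-w_i)^2\leq4$. A summation by parts in $r$ gives
\begin{equation}\label{reg2}
\sum_{r=1}^Pg^r\cdot(w^r-w)\leq\frac s\theta\,(4+12\theta^2P)+s\theta P .
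\end{equation}
Let $\bar w$ and $\Lambda$ be the averages of the $w^r$ and of the $\Lambda^r$, for $r\leq P$. We add~\eqref{reg1} and~\eqref{reg2}, divide by $P$ and use the convexity of $\psi_k$. This gives~\eqref{gap}, with an error at most $19s\theta\leq\epsilon$.
\end{proof}

Since $\Lambda\leq\max_k\psi_k$, the point $\bar w$ is an $\epsilon$-minimizer. We solve Steps 1 and 2 by this lemma, after an affine rescaling of the variables. The function $\Lambda$ obtained in Step~1 is an approximate occupation measure, from which we now sample a control. The sampling rule is a discrete Markovian projection, in the spirit of~\cite{Gyo86}. In this step only, evaluations of $D_xf$, exponentials, square roots, and uniform or Gaussian samples also count as operations.

\begin{proposition}\label{pro_round}
There is a constant $C_3\geq2C_1$ with the following property. From a pair $(\bar w,\Lambda)$ satisfying~\eqref{gap} for Step 1 at level $h$, one can sample a process with piecewise constant control such that $\E J\geq v^*-C_3h^2$. This takes at most $C$ operations per piece of $\Lambda$.
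\end{proposition}
\begin{proof}
By~\eqref{Hh} and~\eqref{res}, we can write
\begin{equation}\label{Lambda}
\begin{aligned}
\Lambda(w)={}&\sum_ym_{\rm in}(y)(\phi_0+w_0)(y)+\sum_ym_N(y)(\phi_1-w_N)(y)\\
&+\sum_{j<N}\sum_{y,u,\varsigma}m_j(y,u,\varsigma)\big[w_{j+1}(y)+\delta F\cdot Dw_{j+1}(y)+\delta\ell(t_j,y,u)-w_j(y)\big],
\end{aligned}
\end{equation}
where $F=f(t_j,y,u)+\kappa h^2\varsigma$. The weights are nonnegative and finitely supported, and their total masses satisfy $|m_{\rm in}|+|m_N|+\delta\sum_{j<N}|m_j|=3$.

Let $\Lambda'$ be the linear part of $\Lambda$. By~\eqref{gap} and Theorem~\ref{th_conv}, $\Lambda(0)-B\|\Lambda'\|_1\geq v^*-2E_h$. Evaluating $\Lambda$ at the function given by Proposition~\ref{pro_exist} for $b=0$, we get $\Lambda(0)-\frac B2\|\Lambda'\|_1\leq v^*+E_h$. Thus,
\begin{equation}\label{defect}
\Lambda(0)\geq v^*-2E_h,\qquad\|\Lambda'\|_1\leq E_h .
\end{equation}
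At $w_i\equiv(2-t_i)/3$, the value of $\Lambda'$ is $|m_{\rm in}|-1$. At $w_i\equiv\mathbf 1_{i\leq j}$, it is $|m_{\rm in}|-|m_j|$. So all the masses are within $2E_h\leq1/13$ of $1$.

\emph{The sampling rule.} Let $\sigma_j=h\ee^{Kt_j}$. Draw $y$ with law $m_{\rm in}/|m_{\rm in}|$, and set $\xi_0=y+\sigma_0Z$. Given $\xi_j$, draw a label $(y_j,u_j,\varsigma_j)$ with probability proportional to
\[
m_j(y,u,\varsigma)\exp\big(-|\xi_j-y|^2/(2\sigma_j^2)\big).
\]
Let $F_j$ be the corresponding velocity $F$, let $A_j=D_xf(t_j,y_j,u_j)$, and set
\[
\xi_{j+1}=\xi_j+\delta\big(F_j+A_j(\xi_j-y_j)\big)+\zeta_j .
\]
Here, conditionally on all previous draws, $\zeta_j$ is a centered Gaussian vector with covariance $\sigma_{j+1}^2I-\sigma_j^2(I+\delta A_j)(I+\delta A_j)^\top$. This matrix is positive semidefinite, with trace $O(\delta h^2)$. We consider the process with control $u_j$ on $[t_j,t_{j+1})$ and \emph{final} state $x(1)=\xi_N$. Its initial state can be computed up to $O(\delta)$ by Euler steps in reverse time, and this error changes $J$ by $O(\delta)$. Each piece of $\Lambda$ is examined once, and there are at least $N$ pieces, which gives the cost.

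\emph{Comparison of the process with the chain.} Let $G_j=G^u(\cdot,t_j)$ be the function of Lemma~\ref{lem_reg} for the sampled control, with $s=0$ and $g=\phi_0$. It depends only on $u_0,\dots,u_{j-1}$, and $J=G_N(\xi_N)+\phi_1(\xi_N)$. Let $\xi'$ be the exact state reached at time $t_{j+1}$ from $(\xi_j,t_j)$ with the control $u_j$. Then $G_{j+1}(\xi')=G_j(\xi_j)+\delta\ell(t_j,\xi_j,u_j)+O(\delta^2)$, and
\[
|\xi_{j+1}-\zeta_j-\xi'|\leq C\delta\,(h^2+|\xi_j-y_j|^2).
\]
The function $G_{j+1}$ is Lipschitz. It is also semiconvex, so the centered noise $\zeta_j$ lowers its conditional expectation by at most $C\delta h^2$. Summing over $j$, we find, for a suitable constant $C_*$,
\begin{equation}\label{chain}
\E J\geq\E\Big[\phi_0(\xi_0)+\delta\sum_{j<N}r_j+\phi_1(\xi_N)\Big]-Ch^2,\qquad r_j=\ell(t_j,\xi_j,u_j)-C_*|\xi_j-y_j|^2 .
\end{equation}

\emph{Comparison of the chain with $\Lambda$.} The sequence $(\xi_j)$ is a Markov chain. Let
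\[
\varphi_j(x)=\E\Big[\delta\sum_{j\leq i<N}r_i+\phi_1(\xi_N)\,\Big|\,\xi_j=x\Big],\qquad w_j(y)=\E\,\varphi_j(y+\sigma_jZ).
\]
As the $y_i$ belong to $X$, the discrete Gronwall lemma for second moments gives $|\varphi_j(x)|\leq C(1+|x|^2)$. So, within distance $C$ of the origin, $|w_j|\leq C$, and by~\eqref{hermite}, $|\partial^\alpha w_j|\leq C^dh^{-|\alpha|}$ for $|\alpha|\leq q+1$.

Suppose that a label $(y,u,\varsigma)$ is drawn first, with law $m_j/|m_j|$, and that $\xi_j=y+\sigma_jZ$. By Bayes' formula, the conditional law of the label given $\xi_j$ is the one used in the sampling rule. Given the label, $\xi_{j+1}$ is Gaussian with mean $y+\delta F$ and covariance $\sigma_{j+1}^2I$, and the mean of $r_j$ is $\ell(t_j,y,u)+O(h^2)$. Computing $\E\varphi_j(\xi_j)$ in these two ways, we obtain
\[
\sum_{y,u,\varsigma}m_j(y,u,\varsigma)\big[w_{j+1}(y+\delta F)+\delta\ell(t_j,y,u)-w_j(y)\big]=O(\delta h^2).
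\]
By~\eqref{consist} and~\eqref{fd}, $w_{j+1}(y+\delta F)=w_{j+1}(y)+\delta F\cdot Dw_{j+1}(y)+O(\delta h^2)$. So the second line of~\eqref{Lambda} is $O(h^2)$. Moreover, $\phi_1-w_N=O(h^2)$. The expectation on the right-hand side of~\eqref{chain} therefore equals
\[
\frac1{|m_{\rm in}|}\sum_ym_{\rm in}(y)(\phi_0+w_0)(y)+O(h^2)=\Lambda(w)+O(h^2).
\]
By~\eqref{defect}, $\Lambda(w)\geq\Lambda(0)-C\|\Lambda'\|_1\geq v^*-Ch^2$, which ends the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th_main}
Make Assumption~\ref{as}, and let $0<\varepsilon\leq1$.
\begin{itemize}
\item[(i)] Algorithm~\ref{algo} is deterministic and returns $\hat v$ with $|\hat v-v^*|\leq\varepsilon$, in at most
\[
C^d\,\varepsilon^{-12}\,\Nc(\varepsilon)
\]
operations. It does not need to know $\Nc(\varepsilon)$. Within the same bound, the randomized step of Proposition~\ref{pro_round} returns a process with $\E J\geq v^*-\varepsilon$.
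\item[(ii)] This cost is always at most $C^d\varepsilon^{-d/2-12}$. If the problem is $(\beta,K')$-localized at precision $\varepsilon$, it is at most
\[
(CK')^d\,\varepsilon^{-(1/2-\beta)d-12}.
\]
\item[(iii)] Suppose that the maximum defining $H$ is always attained in a given set of $M$ controls, as happens when $f$ and $\ell$ are affine in $u$ and $U$ is a polytope. Count exponentials and logarithms as operations. Then the factor $\varepsilon^{-12}$ in {\rm(i)} and {\rm(ii)} can be replaced by $M\log(2M)\,\varepsilon^{-6}$.
\end{itemize}
\end{theorem}
\begin{proof}
The error bounds follow from Theorem~\ref{th_conv}(ii), Proposition~\ref{pro_round} and the stopping rule.

At level $h$, there are $m\leq C^dh^{-4-3/4}n_h$ residuals, by~\eqref{params}. Since $n_h\leq(C/h)^d$, we have $\log(3m)\leq C\log(1/h)$. Each residual involves $s\leq C$ variables, and a maximizing piece is found with one maximization in $H$ and $C$ other operations. The residuals and the partial derivatives of their pieces are bounded by $C^dh^{-4}$. In Step~1, the functions $\psi_k$ of Lemma~\ref{lem_solver} are three times the residuals, and $c=0$. In Step~2, they are twelve times the residuals minus $4(\hat v_h+2E_h)$, together with the zero function, and $c$ comes from the last term of~\eqref{Psi}. In both cases, $L\leq C^dh^{-4}$ and $\epsilon\geq\vartheta h^2$. One convex problem thus costs at most
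\[
C^d\,h^{-18}\log(1/h)\cdot h^{-19/4}n_h\leq C^dh^{-23}n_h .
\]
There are at most $1+1/h$ such problems at level $h$. Building and sorting the lists of cubes and nodes costs less. By Proposition~\ref{pro_space}, the level costs at most $C^dh^{-24}\Nc(\varepsilon)$. These bounds grow geometrically, and the last level satisfies $h^{-2}\leq C/\varepsilon$. This proves (i), and (ii) follows from~\eqref{Nbounds}.

In case (iii), each residual has $2^dM$ explicit pieces, so each convex problem is a box-simplex game. Theorem~1 of~\cite{JT23} states that a pair satisfying~\eqref{gap} is then computed deterministically in time $O(\nu L'\epsilon^{-1}\log m')$. Here $m'$ is the total number of pieces, $\nu$ is the total number of nonzero coefficients of their linear parts, and $L'$ is the largest $\ell^1$ norm of these linear parts. This gives the bound $C^dM\log(2M)h^{-11}n_h$ for one problem, and we conclude as before.
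\end{proof}

\section{Lower Bounds}
We now show that the coefficient of $d$ in Theorem~\ref{th_main}(ii) is optimal. For algorithms which only evaluate the data, this follows from the classical argument of a hidden bump~\cite{NY83}. That argument leaves open whether smoother or explicitly known data would help. To address this, we use the following theorem of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS22}: \emph{under SETH, there is no $c<1$ such that Subset Sum with $n$ positive integers and target $T$ can be decided in time $T^c2^{o(n)}$.} Recall that SETH asserts that for every $c<1$, there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $O(2^{cn})$.

Fix a $C^\infty$, concave and nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(s)=s$ on $[0,4]$, which is constant on $[5,\infty)$. Fix also a $C^\infty$ probability density $\chi$ supported in $[0,1]$. An \emph{explicit problem} has state $x=(\xi,\zeta)\in\R^{d-1}\times\R$, control $u\in[-1,1]$, and data
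\begin{equation}\label{explicit}
f=\mathsf b(t)u,\qquad\ell=\mathsf c(t)\,\omega(\zeta^2),\qquad\phi_0=-\omega(|x|^2),\qquad\phi_1=-\omega(|\xi-\bar\xi|^2).
\end{equation}
The functions $\mathsf b$ and $\mathsf c$ are linear combinations of the functions $\chi_i(t)=4n\,\chi(4nt-i+1)$, $1\leq i\leq4n$, for some $n$. The input consists of their coefficients, of $\bar\xi$ and of $\varepsilon$, which are all rational. Near the origin, \eqref{explicit} is an indefinite linear-quadratic problem with a bounded control.

\begin{theorem}\label{th_lower}
There is an absolute constant $K$ such that the following holds for all $d\geq2$ and $\beta\in[0,1/2)$. Consider the problems which satisfy Assumption~\ref{as} with this $K$ and are $(\beta,6)$-localized at precision $\varepsilon$.
\begin{itemize}
\item[(i)] A deterministic algorithm which computes $v^*$ within $\varepsilon$ for all these problems, from pointwise evaluations, needs at least $2^{-d}\varepsilon^{-(1/2-\beta)d}$ evaluations in the worst case.
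\item[(ii)] Let $0\leq p<(1/2-\beta)(d-1)$. Under SETH, no algorithm computes $v^*$ within $\varepsilon$ for the explicit ones, in a number of bit operations bounded by $\varepsilon^{-p}$ times a polynomial in the input length. This remains true for a family of explicit problems in which the derivatives of each order of the data are uniformly bounded.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $f=0$, $\ell=0$, $\phi_1=0$ and $\phi_0(x)=-\omega\big((|x|-\varepsilon^\beta)_+^2\big)$, so that $v^*=0$. The ball of radius $\varepsilon^\beta$ contains at least $(\varepsilon^{\beta-1/2}/2)^d$ points $y$ at mutual distances at least $2\sqrt\varepsilon$. Adding the bump $3\varepsilon(1-|x-y|^2/\varepsilon)_+^2$ to $\phi_0$, for one such $y$, raises $v^*$ to $3\varepsilon$. All these problems satisfy Assumption~\ref{as} with an absolute constant. For $\eta\in[\varepsilon,1]$, their sets $\Od^t_\eta$ lie in the ball of radius $\varepsilon^\beta+\sqrt{\eta+3\varepsilon}\leq3\eta^\beta$. When run on the problem without a bump, a correct algorithm must make an evaluation in the interior of the support of each bump, and these interiors are disjoint.

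(ii) Increasing $\beta$ slightly, we may assume that it is rational. Let $k=d-1$. Consider an instance of Subset Sum with $n$ integers, which we may take at most equal to the target $T$. Write them in base $b=\lfloor T^{1/k}\rfloor+1$, with digit vectors $g_1,\dots,g_n\in\{0,\dots,b-1\}^k$. A subset has sum $T$ if and only if its digit vectors add up to some $\bar g\in\{0,\dots,nb-1\}^k$ with $\sum_i\bar g_ib^{i-1}=T$. Each coordinate of $\bar g$ is determined modulo $b$ by the previous ones. So there are at most $n^k$ candidates, which we treat one at a time.

Fix $\bar g$, and set
\[
\Delta=\frac1{2nbk},\qquad r(\theta)=\Delta\Big(\sum_{j=1}^n(1+\theta_j)g_j-2\bar g\Big),\qquad\theta\in[-1,1]^n .
\]
Then $|r(\theta)|\leq1$ and $\sum_j|\Delta g_j|\leq1$. We must decide whether $r$ vanishes at some point of $\{\pm1\}^n$. If it does not, then $|r|\geq\Delta$ at all these points.

Let $\nu=2^{-\lceil\sqrt n\rceil}$. Let $\rho$ be the largest power of two such that
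\begin{equation}\label{amplitude}
\rho\leq\nu\quad\text{and}\quad5n\rho\leq\varepsilon^\beta,\qquad\text{where }\ \varepsilon:=\nu\rho^2\Delta^2/64 .
\end{equation}
It exists because $\beta<1/2$. We take $\bar\xi=-\rho\,r(0)$ and
\[
\dot\xi=\rho u\sum_j\chi_{4j-1}\,\Delta g_j,\qquad
\dot\zeta=\rho u\sum_j(3\chi_{4j-3}+\chi_{4j-1}),\qquad
\mathsf c=\nu\sum_j(\chi_{4j}-2\chi_{4j-2}).
\]
The derivatives of order $i$ of $\mathsf b$ and $\mathsf c$ are bounded by $c_i\nu n^{i+1}$, with $c_i$ depending only on $i$. This is bounded uniformly in $n$, which gives the required regularity.

The horizon consists of $4n$ slots of equal length, and $\chi_i$ is supported in the $i$-th one. For any process, let $\theta_j=\int\chi_{4j-1}u\in[-1,1]$. The coordinate $\zeta$ has a constant value $\zeta_j$ on slot $4j-2$, and the value $\zeta_j+\rho\theta_j$ on slot $4j$. As $\omega$ is nondecreasing and subadditive, and $\omega(s)\leq s$, the reward of these two slots is
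\[
\nu\big[\omega((\zeta_j+\rho\theta_j)^2)-2\omega(\zeta_j^2)\big]\leq2\nu\rho^2\theta_j^2 ,
\]
with equality if $\zeta_j=\rho\theta_j$. With $\bar v=2n\nu\rho^2$, we get
\begin{equation}\label{Jupper}
J\leq\bar v-2\nu\rho^2\sum_j(1-\theta_j^2)-\omega(|x(0)|^2)-\omega\big(|\xi(0)+\rho\,r(\theta)|^2\big).
\end{equation}
Slot $4j-3$ can move $\zeta$ by any amount in $[-3\rho,3\rho]$. So, for every $\theta\in\{\pm1\}^n$, there is a process with $x(0)=0$ and $\zeta_j=\rho\theta_j$ for all $j$. Its reward is $\bar v-\rho^2|r(\theta)|^2$. Hence $v^*\geq\bar v-\rho^2$ in all cases, and $v^*=\bar v$ if $r$ vanishes at a point of $\{\pm1\}^n$.

Suppose that it does not. For any process, let $s=\sum_j(1-|\theta_j|)$. Rounding $\theta$ to a vector of signs shows that $|r(\theta)|\geq\Delta-s$. If $s\geq\Delta/2$, the first loss in~\eqref{Jupper} is at least $\nu\rho^2\Delta$. Otherwise, one of $|\xi(0)|$ and $|\xi(0)+\rho\,r(\theta)|$ is at least $\rho\Delta/4$. In both cases, $J\leq\bar v-4\varepsilon$. Thus an approximation of $v^*$ within $\varepsilon$ decides the question.

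We next check the localization. Let $\eta\in[\varepsilon,1]$. By~\eqref{Jupper}, a process with $J>v^*-\eta$ has $|x(0)|^2\leq\eta+\rho^2$, so $|x(0)|\leq2\eta^\beta$. This gives Assumption~\ref{as}(ii). The state moves by at most $5n\rho\leq\eta^\beta$ over the horizon, and so $\diam\Od^t_\eta\leq6\eta^\beta$.

Finally, for fixed $d$ and $\beta$, \eqref{amplitude} gives $\rho\geq2^{-o(n)}\Delta^{2\beta/(1-2\beta)}$. Therefore,
\[
\varepsilon^{-1}\leq2^{o(n)}\Delta^{-2/(1-2\beta)}\leq2^{o(n)}\,T^{1/(k(1/2-\beta))}.
\]
The input is built in time polynomial in $n$ and $\log T$. Since $p<k(1/2-\beta)$, an algorithm as in (ii) would decide Subset Sum in time $T^c2^{o(n)}$ for some $c<1$, which contradicts SETH.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{as}, the cost of computing the optimal value is at most the covering number of the near-optimal tube, times $C^d$ and a fixed power of $1/\varepsilon$. For tubes of diameter $O(\eta^\beta)$, the best exponent achievable by deterministic algorithms using pointwise evaluations lies between $(1/2-\beta)d$ and $(1/2-\beta)d+12$. The additive constant has not been optimized, and $C$ grows exponentially with $K$. The upper bounds count operations on real numbers, and we make no claim about practical efficiency. A prescribed initial state or an active state constraint can destroy the semiconvexity of the forward value function, on which Proposition~\ref{pro_exist} rests, and these cases are not covered here.

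\end{document}
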